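# Error exponents for hidden two-state processes with random durations via a direct testing approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the detection, in Gaussian noise, of a signal that alternates between two levels and holds each level for a random time. Bajović, He, Stanković, Vukobratović and Stanković bounded the Neyman–Pearson error exponent of this problem from below by the value of a finite-dimensional optimization problem. Their proof uses products of random matrices, Slepian's lemma, an almost sure large deviations principle and Varadhan's lemma. We give a self-contained proof of about a page by writing down a test that achieves the bound. Its false alarm probability is controlled by a union bound, and its conditional miss probability by a product of two Gaussian tails. The argument also gives error bounds for finite samples, and a strictly larger exponent unless all durations are deterministic.

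**Keywords.** Random duration model, hidden semi-Markov process, hypothesis testing, error exponent, method of types, scan statistic.

## I. Introduction

A signal switches back and forth between a low and a high level, and the time it spends at each level is random. From $t$ noisy samples, an observer must decide whether the signal is present. This model was proposed in [1], mainly to describe household appliances seen through a smart meter. The figure of merit is the exponential rate at which the miss probability decays when the false alarm probability is held fixed.

The main result of [1], Theorem 8 there, is a lower bound on this rate. Its proof follows a method that reference [2] developed for random walks on graphs and that reference [3] extended to heterogeneous sensors. The rate is first identified with a Lyapunov exponent. Slepian's lemma then replaces the correlated Gaussian sums in the likelihood ratio by independent ones. The resulting random energy model is solved by an almost sure large deviations principle and Varadhan's lemma, and uniform integrability transfers the answer to expectations. We know of no other proof of the theorem.

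The tools used here are classical. Reference [4] analyzes the averaging test and the scan test for Gaussian problems with combinatorial alternatives, a setting introduced in [5]. Reference [6] calibrates a scan by a weighted union bound. Tests based on empirical distributions go back to Hoeffding [7], and Lemma 1 below is the basic estimate of the method of types [8], in the form of Shtarkov's sum of maximized likelihoods [9]. The scan threshold is the usual first moment threshold of the random energy model [10].

**Contributions.** A lower bound on the optimal exponent requires only one good test, so we do not analyze the likelihood ratio. We combine an averaging test with a scan over state sequences, giving each sequence a threshold set by its empirical entropy. Two choices keep the calculation short. We stop each sequence at the end of a complete low–high cycle, so its type lies exactly in the constraint set and needs no approximation. We also center the scan statistic, which makes it independent of the average. Centering improves the exponent as well, and shows that the bound of [1] is in general not exact.

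**Paper outline.** Section II describes the model and Section III introduces types. Section IV states the bound and Section V proves it. Section VI concludes. The Appendix justifies three side remarks, none of which is used in the proof.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $q=(1,2,\dots,\Delta)^\top$ and $x_+=\max\{x,0\}$. Logarithms are natural. We use the conventions $0\log(\cdot)=0$, $0^0=1$, $x\log(x/0)=+\infty$ for $x>0$, and $e^{-\infty}=0$.

## II. Problem setup

**Random duration model.** The state sequence $S_1,S_2,\dots\in\{1,2\}$ starts in state 1 and consists of alternating runs of 1's and 2's, called *phases*. The durations of the phases are independent, and each state-$m$ duration has probability mass function (pmf) $p_m=(p_{m1},\dots,p_{m\Delta})$ on $\{1,\dots,\Delta\}$. Zero entries are allowed, so the two states may have different maximal durations. A *cycle* is a state-1 phase together with the state-2 phase that follows it.

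**Hypothesis testing problem.** Fix $\sigma>0$ and $\mu_2>\mu_1\ge0$, and put $\delta=\mu_2-\mu_1$. Let $W_1,W_2,\dots$ be i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the states. We observe $X_1,\dots,X_t$ and test

$$
\mathcal H_0:\ X_k=W_k\qquad\text{against}\qquad \mathcal H_1:\ X_k=\mu_{S_k}+W_k .
$$

The two probability laws are denoted by $\mathbb P_0$ and $\mathbb P_1$.

**Neyman–Pearson error exponent.** For $\alpha\in(0,1)$, let $P^\alpha_{\mathrm{miss},t}$ be the smallest miss probability of a test with false alarm probability at most $\alpha$, and set

$$
\zeta=\liminf_{t\to\infty}-\frac1t\log P^\alpha_{\mathrm{miss},t}.
$$

Reference [1] defines $\zeta$ as the limit. By bounding the lower limit, we avoid having to know that the limit exists.

## III. Preliminaries

### A. Sequence types

**Types and entropies.** As in [1], the set of types is

$$
\mathcal V=\left\{\nu=(\nu_1,\nu_2)\in\mathbb R_+^\Delta\times\mathbb R_+^\Delta:\ \mathbf 1^\top\nu_1=\mathbf 1^\top\nu_2,\ \ q^\top\nu_1+q^\top\nu_2=1\right\}.
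$$

The entry $\nu_{md}$ represents the number, per sample, of state-$m$ phases of duration $d$. The fraction of time in state 2 is $\theta=q^\top\nu_2$, which lies in $[\frac1{\Delta+1},\frac\Delta{\Delta+1}]$. Let $\bar\nu_m=\nu_m/\mathbf 1^\top\nu_m$. The entropy and relative entropy per sample, summed over the two states, are

$$
H(\nu)=-\sum_{m,d}\nu_{md}\log\bar\nu_{md},\qquad
D(\nu)=\sum_{m,d}\nu_{md}\log\frac{\bar\nu_{md}}{p_{md}} .
\tag{1}
$$

Both are nonnegative.

**Patterns.** Fix $t\ge2\Delta$. Read a sequence of durations from $\{1,\dots,\Delta\}$ cycle by cycle, and stop after the first cycle that brings the total length above $t-2\Delta$. We call the resulting list of durations a *pattern*, and denote the finite set of all patterns by $\Omega$. Every infinite sequence of durations begins with exactly one pattern. Since a cycle lasts at most $2\Delta$ samples, the total length $T$ of a pattern satisfies

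$$
t-2\Delta<T\le t .
$$

A pattern $\omega$ determines states $s_1,\dots,s_T$. Let $N_{md}$ be its number of state-$m$ phases of duration $d$. Because $\omega$ consists of complete cycles, its type $\nu=N/T$ belongs to $\mathcal V$. We give $\omega$ the weight

$$
w(\omega)=e^{-TH(\nu)},
$$

and we write $P(\omega)$ for the probability that the state sequence begins with $\omega$. Whenever a pattern is under discussion, $T$, $\nu$ and $\theta$ refer to that pattern.

**Lemma 1.** *Let $K=(t+1)^{2\Delta}$. Then $P(\omega)=w(\omega)e^{-TD(\nu)}$ for every pattern $\omega$, and $\sum_{\omega\in\Omega}w(\omega)\le K$.*

*Proof.* We have $P(\omega)=\prod_{m,d}p_{md}^{N_{md}}$ and $w(\omega)=\prod_{m,d}\bar\nu_{md}^{N_{md}}$, which gives the identity. The second product is the probability of $\omega$ when the duration pmfs are $\bar\nu_1,\bar\nu_2$ instead of $p_1,p_2$. Patterns with the same array $N$ share these pmfs, so their weights sum to at most 1. There are at most $K$ arrays $N$. ∎

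### B. Gaussian tails

We use two forms of the Chernoff bound. If $Z\sim\mathcal N(0,1)$ and $x\ge0$, then $\mathbb P(Z>x)\le e^{-x^2/2}$. If $Z\sim\mathcal N(x,1)$ and $x,c\in\mathbb R$, then

$$
\mathbb P(Z\le c)\le\mathbb E\,e^{x_+(c-Z)}=e^{-x_+^2/2+cx_+}.
\tag{2}
$$

## IV. Main result

Let $\underline\eta$ be the optimal value of the optimization problem from [1]:

$$
\begin{array}{ll}
\text{minimize} & G(\nu,\xi)=D(\nu)+\dfrac{\theta}{2\sigma^2}\left(\dfrac\xi\theta-\delta\right)^2+\dfrac{\theta\mu_1\delta}{\sigma^2}\\[3mm]
\text{subject to} & H(\nu)\ge\dfrac{\xi^2}{2\theta\sigma^2},\quad\theta=q^\top\nu_2,\quad\nu\in\mathcal V,\quad\xi\in\mathbb R .
\end{array}
\tag{3}
$$

To a type $\nu\in\mathcal V$ we attach the three numbers

$$
a=\frac{\mu_1+\theta\delta}{\sigma},\qquad b=\frac{\delta\sqrt{\theta(1-\theta)}}{\sigma},\qquad h=\sqrt{2H(\nu)} .
$$

The first two are the mean and the standard deviation over time of a signal of type $\nu$, in units of $\sigma$. Both are at most $\mu_2/\sigma$. Put

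$$
F(\nu)=D(\nu)+\frac{a^2}2+\frac{(b-h)_+^2}2,\qquad \zeta^\star=\inf_{\nu\in\mathcal V}F(\nu).
$$

**Theorem 2.** *For every $\alpha\in(0,1)$,*

$$
\zeta\ \ge\ \zeta^\star\ \ge\ \frac{\mu_1^2}{2\sigma^2}+\underline\eta .
\tag{4}
$$

The inequality between the outer terms is Theorem 8 of [1].

**Remark on normalization.** The scaling per sample in (1) is the one that the proof in [1] requires, both in its count of sequences (Lemma 3 there) and in its last step. It is also the scaling of [3, eqs. (17), (18)]. The formulas printed in [1] differ: the entropy of state $m$ appears as $-\sum_d\bar\nu_{md}\log\bar\nu_{md}$, and the relative entropy as $\sum_d\bar\nu_{md}\log(\bar\nu_{md}p_{md})$.

Since $\bar\nu_{md}\ge\nu_{md}$, the first formula enlarges the feasible set of (3). The second is nonpositive, so it lowers the objective. Hence Theorem 2 also implies the statement exactly as printed. If one only changes the product $\bar\nu_{md}p_{md}$ to a quotient and keeps both quantities scaled per phase, the statement becomes false. The Appendix gives a counterexample.

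**Detectability and tightness.** Keeping only the term $a^2/2$ of $F$ gives

$$
\zeta\ge\frac1{2\sigma^2}\left(\mu_1+\frac{\delta}{\Delta+1}\right)^2>0 .
$$

Thus the signal is always detectable, including in the regime $\mu_1=\underline\eta=0$ that [1] interprets as undetectable. An analogous bound for random walks is noted in [2, Section III-B]. Moreover, the second inequality in (4) is strict unless both $p_1$ and $p_2$ are point masses; see the Appendix.

## V. Proof of Theorem 2

**The test.** Fix $t\ge2\Delta$ and $c>0$. For $1\le n\le t$ and $\omega\in\Omega$, define

$$
A_n=\frac1{\sigma\sqrt n}\sum_{k=1}^nX_k,\qquad
B_\omega=\frac1{\sigma\sqrt{T\theta(1-\theta)}}\sum_{k=1}^T\left(1_{\{s_k=2\}}-\theta\right)X_k .
$$

The coefficients $1_{\{s_k=2\}}-\theta$ have sum $0$ and sum of squares $T\theta(1-\theta)$. The test accepts $\mathcal H_0$ exactly on the event

$$
\mathcal C=\left\{A_n\le c\ \text{ for all }n\le t,\ \text{ and }\ B_\omega\le h\sqrt T+c\ \text{ for all }\omega\in\Omega\right\},
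$$

where $h$ is computed from the type of $\omega$.

**Probability of false alarm.** Under $\mathcal H_0$, each $A_n$ and each $B_\omega$ is standard normal. Since $e^{-(h\sqrt T+c)^2/2}\le w(\omega)e^{-c^2/2}$, the union bound and Lemma 1 give

$$
1-\mathbb P_0(\mathcal C)\le(t+K)\,e^{-c^2/2}.
\tag{5}
$$

**Probability of a miss.** Under $\mathcal H_1$, condition on the state sequence beginning with $\omega$. Then $A_T$ and $B_\omega$ are jointly Gaussian with unit variances and means $a\sqrt T$ and $b\sqrt T$. They are independent, because their coefficient vectors are orthogonal. A miss requires both $A_T\le c$ and $B_\omega-h\sqrt T\le c$. Applying (2) to each of these events,

$$
\mathbb P_1(\mathcal C\mid\omega)\le\exp\left(-\frac T2\left[a^2+(b-h)_+^2\right]+c(a+b)\sqrt T\right).
$$

Multiply by $P(\omega)=w(\omega)e^{-TD(\nu)}$ and sum over the patterns with $P(\omega)>0$. Using $a+b\le2\mu_2/\sigma$ and Lemma 1, we get

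$$
\mathbb P_1(\mathcal C)\le e^{2c\mu_2\sqrt t/\sigma}\sum_{\omega\in\Omega}w(\omega)e^{-TF(\nu)}
\le K\exp\left(-(t-2\Delta)\zeta^\star+\frac{2c\mu_2\sqrt t}\sigma\right).
\tag{6}
$$

Now take $c=\log t$. Since $K$ is polynomial in $t$, the bound (5) is below $\alpha$ for all large $t$, and the bound (6) equals $e^{-t\zeta^\star+o(t)}$. Therefore $\zeta\ge\zeta^\star$.

**Comparison with problem (3).** Given $\nu\in\mathcal V$, let $y=\min\{b,h\}$ and $\xi=\sigma\sqrt\theta\,y$. The pair $(\nu,\xi)$ is feasible, because $\xi^2/(2\theta\sigma^2)=y^2/2\le H(\nu)$. Expand the square in $G$ and use $\sigma^2(a^2+b^2)=\mu_1^2+2\theta\mu_1\delta+\theta\delta^2$. Since $\delta\sqrt\theta/\sigma\ge b$ and $b-y=(b-h)_+$,

$$
\frac{\mu_1^2}{2\sigma^2}+G(\nu,\xi)
=D(\nu)+\frac{a^2+b^2+y^2}2-\frac{\delta\sqrt\theta}\sigma\,y
\ \le\ D(\nu)+\frac{a^2+(b-y)^2}2=F(\nu).
\tag{7}
$$

Thus $\mu_1^2/(2\sigma^2)+\underline\eta\le F(\nu)$ for every $\nu\in\mathcal V$, which is the second inequality in (4). ∎

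## VI. Conclusion

The lower bound of [1] follows from a count of types, a union bound and the Gaussian tail inequality. The test that achieves it depends only on $t$, $\sigma$ and $\Delta$, so it needs neither the signal levels nor the duration pmfs. Its error probabilities satisfy (5) and (6) for every $t\ge2\Delta$. We do not claim that the improved exponent $\zeta^\star$ equals $\zeta$.

## Appendix

**Likelihood ratio forms of the exponent.** Let $L_t$ be the likelihood ratio of $X_1,\dots,X_t$. Reference [1] also expresses the exponent as the limit of $-\frac1t\log L_t$ under $\mathbb P_0$, almost surely and in expectation. Our bound holds for these forms too, without using their equivalence to the definition in Section II.

Let $\alpha_t$ and $\beta_t$ be the final bounds in (5) and (6) with $c=\log t$. Since $\mathbb E_0[L_t1_{\mathcal C}]=\mathbb P_1(\mathcal C)\le\beta_t$, Markov's inequality gives

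$$
\mathbb P_0\left(L_t>t^2\beta_t\right)\le\alpha_t+t^{-2}.
$$

The right side is summable. By the Borel–Cantelli lemma, $\liminf-\frac1t\log L_t\ge\zeta^\star$ almost surely. Next, the data processing inequality for relative entropy, applied to $1_{\mathcal C}$, gives $-\mathbb E_0\log L_t\ge(1-\alpha_t)\log(1/\beta_t)-\log2$ for large $t$. Hence $\liminf-\frac1t\mathbb E_0\log L_t\ge\zeta^\star$ as well.

**Strictness of the second inequality in (4).** Suppose that $p_1$ and $p_2$ are not both point masses. Then the type $\nu^p=(p_1,p_2)/(q^\top p_1+q^\top p_2)$ has $H(\nu^p)>0$ and $D(\nu^p)=0$. The function $F$ is continuous on the compact set of types that vanish wherever $(p_1,p_2)$ does, and it is infinite elsewhere. So it has a minimizer $\nu$.

Suppose that $H(\nu)=0$, and let $\nu^\epsilon=(1-\epsilon)\nu+\epsilon\nu^p$. By the log-sum inequality, $H$ is concave and $D$ is convex. Hence $H(\nu^\epsilon)\ge\epsilon H(\nu^p)$ and $D(\nu^\epsilon)\le D(\nu)$. The numbers $a$ and $b$ change by $O(\epsilon)$, and $b>0$. For small $\epsilon>0$ it follows that

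$$
F(\nu^\epsilon)\le F(\nu)-b\sqrt{2\epsilon H(\nu^p)}+O(\epsilon)<F(\nu),
$$

a contradiction. So $h>0$ at the minimizer, and therefore $y>0$. Since $\delta\sqrt\theta/\sigma>b$, the inequality in (7) is strict there. This proves $\zeta^\star>\mu_1^2/(2\sigma^2)+\underline\eta$.

**Failure of the scaling per phase.** Replace $H$ and $D$ in (3) by

$$
\widetilde H=-\sum_{m,d}\bar\nu_{md}\log\bar\nu_{md},\qquad
\widetilde D=\sum_{m,d}\bar\nu_{md}\log\frac{\bar\nu_{md}}{p_{md}} .
$$

Take $\Delta=2$, $\sigma=1$, $\mu_1=0$, $\mu_2=60$ and $p_1=p_2=(1-\epsilon,\epsilon)$ with $\epsilon=e^{-450}$.

Consider a feasible point and let $x=\bar\nu_{12}$. Since $\widetilde H\le2\log2<2$, we have $|\xi|\le2$ and $\widetilde D\ge450x-2$. Also $\theta\ge1/(2+x)\ge1/2-x/4$. The modified objective is therefore at least

$$
(450x-2)+1800\,\theta-60|\xi|\ \ge\ 778 .
$$

On the other hand, let $n=\lceil t/3\rceil$. With probability $(\epsilon(1-\epsilon))^n$, each of the first $n$ cycles has durations $(2,1)$. Given this event, the observation is Gaussian with identity covariance and a fixed mean of norm at most $60\sqrt n$. By the Neyman–Pearson lemma, every test of level $\alpha$ then misses with conditional probability at least

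$$
\Phi\left(\Phi^{-1}(1-\alpha)-60\sqrt n\right)=e^{-1800n+o(n)},
$$

where $\Phi$ is the standard normal distribution function. Hence $\zeta\le(1800+450+\log2)/3<751$, and the modified problem does not bound $\zeta$ from below.
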